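\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Compression of Sparse Data with Shallow Autoencoders:\\
A Short Proof that Gradient Descent Ignores Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"ogler, Shevchenko, Hassani and Mondelli showed that a two-layer autoencoder
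with sign activation, trained by gradient descent on sparse Gaussian data,
follows the trajectory and reaches the loss of a Gaussian source with no
sparsity. Their proof takes seventeen lemmas and imports an earlier convergence
analysis for Gaussian data. We give a self-contained proof with four lemmas,
which handles sparse and Gaussian data together. The main observation is that,
for a typical support of the input, the gradient is close to one fixed matrix
multiplied by the conditional covariance of the data. Averaging over the support
is then immediate. The error is linear in the distance of the encoder from an
explicit flow, so a single induction controls the whole trajectory. The same
argument gives an error of order $\sqrt{\log d/d}$ on bounded time intervals,
where $d$ is the input dimension, and remains valid up to times of order
$\log d$.
\end{abstract}

\section{Introduction}

An autoencoder compresses its input into a short code from which the input can
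be approximately rebuilt. One hopes that training adapts the code to the
structure of the source, and the two-layer model is the simplest one in which
this can be checked rigorously.

In that model, a vector $x\in\R^d$ is encoded in the $n$ bits $z=\sign(Bx)$ and
decoded as $Az$, where $B\in\R^{n\times d}$ and $A\in\R^{d\times n}$. The
compression rate is $r=n/d$, and the weights are trained on the mean-squared
error (MSE)
\begin{equation}\label{eq:mse}
\cR(A,B)=d^{-1}\,\E\,\|x-A\sign(Bx)\|^2 .
\end{equation}
The main theorem of \citet[Theorem~4.1]{KSHM} says that, for sparse Gaussian
$x$, no adaptation takes place: gradient descent behaves as it would for a
standard Gaussian $x$. The reason is easy to state, since $x$ is Gaussian given
its support, with a covariance whose mean is the identity. The proof, however,
is long. It expands the arcsine kernel in a series of Hadamard powers, splits
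the error matrices into parts controlled in different norms, removes the support
through several layers of concentration estimates, and finally appeals to the
analysis of Gaussian data by \citet{SKHM}. This raises the following question.

\begin{center}
\emph{Can the support be averaged out in one step, without any prior result on
Gaussian data?}
\end{center}

We show that it can. Theorem~\ref{thm:main} contains all the conclusions of
\citet[Theorem~4.1]{KSHM}, and its proof rests on three points.

\begin{itemize}
\item We isolate one property of the encoder, called \emph{flatness}, which is
stable under perturbations in operator norm. It has to be verified only along a
reference trajectory, where it follows from rotation invariance
(Lemma~\ref{lem:flat}).

\item At an $\eps$-flat encoder, the gradient for a typical support is
\emph{linear} in the indicator of the support, up to an error $O(\eps)$
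(Lemma~\ref{lem:grad}). The nonlinear part of the kernel is bounded all at once
by the Schur test, with no series expansion and no loss of a power of $d$.

\item The reference trajectory converges because its \emph{condition number}
decreases (Lemma~\ref{lem:flow}). Gaussian data is then a special case of the
theorem and is not needed as an input.
\end{itemize}

\section{Related work}

\paragraph{Theory of shallow autoencoders.}
Linear autoencoders perform principal component analysis \citep{BH}. For
nonlinear ones with few hidden units, \citet{RG} describe the training dynamics,
and \citet{CM} exhibit a spiked model in which training finds structure that the
covariance does not reveal. \citet{BW} bound the optimal loss on sparse inputs
when the nonlinearity acts on the output. The model \eqref{eq:mse} at a fixed
rate was analyzed by \citet{SKHM} for Gaussian data and by \citet{KSHM} for
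sparse Gaussian data. We know of no other proof of the latter result.

\paragraph{Ideas taken from the original proof.}
The picture of frozen singular vectors and moving singular values is due to
\citet{SKHM}. From \citet{KSHM} we take the conditioning on the support (their
Lemma~A.1), the limiting forms of the decoder and of the gradient (Lemmas~A.14
and~A.16), the use of Markov's inequality to separate the support from the
initialization (Lemma~A.9), the treatment of degenerate supports through the
added noise (Lemmas~A.10 and~A.15), and the plan of concluding by a Gr\"onwall
estimate (Lemma~A.19). None of these lemmas is invoked: what we need is proved
below.

\paragraph{Linearization of kernel matrices.}
A smooth function applied entrywise to the Gram matrix of nearly orthogonal
vectors is close, in operator norm, to an affine function of that matrix. This
principle goes back to \citet{EK} and is standard in the study of random
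features, see \citet{HL}. We use an elementary deterministic version of it,
obtained from the test of \citet{Schur}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix, $\|\cdot\|_F$ for the Frobenius norm, and
$\|M\|_{\max}=\max_{i,j}|M_{ij}|\le\|M\|$. The diagonal part of $M$ is
$\Diag(M)$, and $\proj$ rescales every row of a matrix to unit length. The
functions $\sign$ and $\arcsin$ act entrywise. Constants $C,c>0$ may change from
line to line. They may depend on the parameters fixed in Theorem~\ref{thm:main},
but not on $d$, on the time, or on the support of $x$. The symbol $O(\eps)$
denotes a scalar or a matrix of norm at most $C\eps$.

\paragraph{Data distribution and MSE.}
For $p\in(0,1]$, the sparse Gaussian law $\mathrm{SG}_d(p)$ is the law of
\[
x=Dg,\qquad D=p^{-1/2}\,\mathrm{diag}(m),
\]
where $g\sim\mathcal N(0,I)$ and the mask $m\in\{0,1\}^d$ has i.i.d.\
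Bernoulli$(p)$ entries, independent of $g$. Thus $\|D\|\le p^{-1/2}$ and
$\E_m D^2=I$, and $p=1$ is the standard Gaussian. Any convention for
$\sign(0)\in[-1,1]$, random or not, is allowed. We set
\[
\cR_{\rm Gauss}=1-\frac{2}{\pi}\,r ,
\]
which is the optimal MSE for Gaussian data when $r\le1$ \citep{SKHM}.

\paragraph{Standard facts.}
The probabilistic inputs of the proof are the following.
\begin{enumerate}
\item[(F1)] If $g_1,g_2$ are jointly Gaussian standard variables with
correlation $\rho$, then $\E[\sign(g_1)g_2]=\sqrt{2/\pi}\,\rho$ and
$\E[\sign(g_1)\sign(g_2)]=\frac2\pi\arcsin\rho$.

\item[(F2)] Let $k\le d$. With probability at least $1-2e^{-d\xi^2/2}$, the $k$
singular values of a $k\times d$ matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries
all lie within $\sqrt{k/d}+\xi$ of $1$ \citep[Theorem~II.13]{DS}.

\item[(F3)] A $1$-Lipschitz function of a uniform unit vector in $\R^k$ deviates
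from its mean by more than $\xi$ with probability at most $2e^{-ck\xi^2}$
(L\'evy). So does a sum of $k$ independent variables bounded by $1/k$ in
absolute value (Hoeffding). See \citet[Theorems~5.1.4 and~2.2.6]{V}.

\item[(F4)] As $d\to\infty$ with $n/d=r$, the empirical distribution of the
singular values of an $n\times d$ matrix with i.i.d.\ $\mathcal N(0,1/d)$
entries almost surely has a weak limit \citep{MP,BS}. We use this only to show
that the inner limit in \eqref{eq:risk} exists.
\end{enumerate}

\section{Gradient descent with a linear decoder}

The algorithm alternates between an exact minimization over the decoder and a
noisy projected gradient step on the encoder:
\begin{equation}\label{eq:gd}
\begin{split}
B(t)&=\proj(B'(t)),\qquad A(t)\in\argmin_A\cR(A,B(t)),\\
B'(t+1)&=B(t)-\eta\,\big(\nabla(t)+G(t)\big),\qquad
\nabla(t)=d\cdot\nabla_B\cR(A(t),B(t)).
\end{split}
\end{equation}
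The entries of $B'(0)$ are $\mathcal N(0,1/d)$, those of $G(t)$ are
$\mathcal N(0,\sigma^2)$, and all of them are independent. This is the iteration
analyzed in Appendix~A of \citet{KSHM}, including the factor $d$ in $\nabla(t)$,
which their main text leaves implicit. Their main text also fits $A(t)$ to
$B(t-1)$, and not to $B(t)$, for $t\ge1$. Our statement and proof cover both
versions, with $A(0)$ fitted to $B(0)$.

\begin{theorem}[Gradient descent ignores sparsity]\label{thm:main}
Fix $p\in(0,1]$, $r\in(0,1)$ and $\gamma>1$. Run \eqref{eq:gd} with
$x\sim\mathrm{SG}_d(p)$, $\eta=\Theta(1/\sqrt d)$ and
$d^{-\gamma}\le\sigma\le C/d$, and let $B(0)=US(0)V^\top$ be a singular value
decomposition. There are constants $C,c,\kappa>0$ and diagonal matrices $S(t)$,
determined by $S(0)$ and $\eta t$, such that with probability at least
$1-Cd^{-2}$, for all $t$ with $\eta t\le(\log d)/(4\kappa)$,
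\begin{equation}\label{eq:traj}
\begin{split}
&B(t)=US(t)V^\top+R(t),\\
&\|S(t)S(t)^\top-I\|\le Ce^{-c\eta t},\\
&\|R(t)\|\le Ce^{\kappa\eta t}\sqrt{\log d/d}.
\end{split}
\end{equation}
The constants in the second line depend only on $r$. Furthermore, almost surely,
\begin{equation}\label{eq:risk}
\lim_{\tau\to\infty}\lim_{d\to\infty}
\cR\big(A(\lfloor\tau/\eta\rfloor),B(\lfloor\tau/\eta\rfloor)\big)
=\cR_{\rm Gauss},
\end{equation}
and, for every $T_{\max}<\infty$,
\begin{equation}\label{eq:gauss}
\lim_{d\to\infty}\sup_{t\le T_{\max}/\eta}\|R(t)\|=0,\qquad
\lim_{d\to\infty}\sup_{t\le T_{\max}/\eta}\|B(t)-B_{\rm Gauss}(t)\|=0 .
\end{equation}
Here $B_{\rm Gauss}(t)$ is the iterate of \eqref{eq:gd} for $p=1$, started from
the same $B(0)$, with the same or with independent noise.
\end{theorem}

Thus training leaves the singular vectors of the encoder essentially in place
and drives its singular values to $1$, along a path that does not depend on $p$.
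Any fixed $T_{\max}$ is below $(\log d)/(4\kappa)$ for large $d$, so we recover
Theorem~4.1 of \citet{KSHM}, which concerns $\eta t\le T_{\max}$ and has failure
probability $Cd^{-3/2}$. There, \eqref{eq:risk} is written as
$\lim_{t\to\infty}\lim_{d\to\infty}$. Time in that formula has to be measured on
the scale $\tau=\eta t$, because a fixed number of steps has no effect as
$d\to\infty$.

\paragraph{Proof sketch.}
Let $\alpha=\pi/2-1$ and $\phi(y)=2\alpha/(y+\alpha)^2$, so that
$\phi(BB^\top)=2\alpha(BB^\top+\alpha I)^{-2}$. Define
\begin{equation}\label{eq:F}
F(B)=\phi(BB^\top)B-\lambda(B)B,\qquad
\lambda(B)=\frac1n\Tr\big[\phi(BB^\top)BB^\top\big].
\end{equation}
Given the mask, the data has covariance $D^2$. Suppose that, in the inner
product defined by $D^2$ and up to an error $\eps$, the rows of $B$ are
orthonormal and each is orthogonal to the corresponding row of $F(B)$. A direct
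computation shows that the gradient for this mask is then
\[
-F(B)D^2+O(\eps).
\]
If this holds for all but very rare masks, we call $B$ $\eps$-flat, and
$\E_mD^2=I$ shows that the full gradient is $-F(B)+O(\eps)$.

The solution of $\dot X=F(X)$ with a rotation invariant initial condition is
$O(\sqrt{\log d/d})$-flat. A matrix at distance $\theta$ from it is therefore
$O(\theta+\sqrt{\log d/d})$-flat. Hence \eqref{eq:gd} is an Euler scheme for this
flow, with an error proportional to the distance already accumulated, and the
usual induction applies. Appendix~\ref{app} gives the full proof.

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(2010)]{BS}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}.
Springer, second edition, 2010.

\bibitem[Baldi and Hornik(1989)]{BH}
P.~Baldi and K.~Hornik.
Neural networks and principal component analysis: Learning from examples without
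local minima. \emph{Neural Networks}, 2(1):53--58, 1989.

\bibitem[Basu Roy Chowdhury and Weiner(2026)]{BW}
M.~Basu Roy Chowdhury and E.~M. Weiner.
Effects of sparsity and superposition on loss in simple autoencoders.
arXiv:2606.18538, 2026.

\bibitem[Conde Mendes et~al.(2026)]{CM}
V.~Conde Mendes, L.~Bardone, C.~Koller, J.~Medina Moreira, V.~Erba, E.~Troiani,
and L.~Zdeborov\'a.
A solvable high-dimensional model where nonlinear autoencoders learn structure
invisible to PCA while test loss misaligns with generalization.
arXiv:2602.10680, 2026.

\bibitem[Davidson and Szarek(2001)]{DS}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~I, pages 317--366.
North-Holland, 2001.

\bibitem[El~Karoui(2010)]{EK}
N.~El~Karoui. The spectrum of kernel random matrices.
\emph{Annals of Statistics}, 38(1):1--50, 2010.

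\bibitem[Hu and Lu(2020)]{HL}
H.~Hu and Y.~M. Lu.
Universality laws for high-dimensional learning with random features.
arXiv:2009.07669, 2020.

\bibitem[K\"ogler et~al.(2024)]{KSHM}
K.~K\"ogler, A.~Shevchenko, H.~Hassani, and M.~Mondelli.
Compression of structured data with autoencoders: Provable benefit of
nonlinearities and depth.
In \emph{ICML}, PMLR 235:24964--25015, 2024.
Statement numbers refer to arXiv:2402.05013.

\bibitem[Marchenko and Pastur(1967)]{MP}
V.~A. Marchenko and L.~A. Pastur.
Distribution of eigenvalues for some sets of random matrices.
\emph{Mathematics of the USSR-Sbornik}, 1(4):457--483, 1967.

\bibitem[Refinetti and Goldt(2022)]{RG}
M.~Refinetti and S.~Goldt.
The dynamics of representation learning in shallow, non-linear autoencoders.
In \emph{ICML}, 2022.

\bibitem[Schur(1911)]{Schur}
I.~Schur.
Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen
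Ver\"anderlichen.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 140:1--28, 1911.

\bibitem[Shevchenko et~al.(2023)]{SKHM}
A.~Shevchenko, K.~K\"ogler, H.~Hassani, and M.~Mondelli.
Fundamental limits of two-layer autoencoders, and achieving them with gradient
methods. In \emph{ICML}, 2023. arXiv:2212.13468.

\bibitem[Vershynin(2018)]{V}
R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

\subsection{Additional notation}

We may assume that $d$ is large, by increasing the constant in the probability
bound. Put
\[
\eps_d=\sqrt{\log d/d},\qquad \delta=d^{-\gamma-6},\qquad
A_*(B)=B^\top(BB^\top+\alpha I)^{-1}.
\]
The rows of $B$ are denoted by $b_i$ and the columns of $A$ by $a_i$.

\paragraph{The objective.}
Rescale the decoder by setting $\cL(A,B)=d\,\cR(\sqrt{\pi/2}\,A,B)-d$. Expanding
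the square in \eqref{eq:mse} gives $\cL=\E_m\ell_m$, where
\[
\ell_m=\Tr[A^\top AK_m]-2\Tr[AJ_m],\qquad
K_m=\tfrac\pi2\,\E[zz^\top\mid m],\qquad
J_m=\sqrt{\tfrac\pi2}\,\E[zx^\top\mid m].
\]
Call $B$ \emph{generic} if none of its entries and none of its $2\times2$ minors
vanishes. For generic $B$ and $m\ne0$, let
\[
N=\mathrm{diag}\big(1/\|Db_i\|\big),\qquad W=NBD,\qquad P=WW^\top-I .
\]
The rows $w_i$ of $W$ are unit vectors, $P$ has zero diagonal, and
$z=\sign(Wg)$. By (F1),
\begin{equation}\label{eq:KJ}
K_m=\tfrac\pi2 I+\arcsin(P),\qquad J_m=WD .
\end{equation}
If $m$ has at least two ones, then $|P_{ij}|<1$ by genericity. If it has at most
one, then $\ell_m$ is locally constant in $B$. So $\cL$ is smooth near every
generic $B$. Each $B'(t)$ has a density given the past, hence almost surely all
iterates are generic and \eqref{eq:gd} is well defined.

\paragraph{Flatness.}
With $F$ as in \eqref{eq:F}, let
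\[
\Delta(B,m)=\max\Big\{\|BD^2B^\top-I\|_{\max},\
\big\|\Diag\big(F(B)D^2B^\top\big)\big\|_{\max}\Big\}.
\]
We say that $B$ is \emph{$\eps$-flat} if
$\Prob_m\big(\Delta(B,m)>\eps\big)\le\delta d^{-3}$.

On the ball $\{\|B\|\le3\}$, the map $B\mapsto(BB^\top+\alpha I)^{-1}$ is bounded
by $1/\alpha$ and, by the resolvent identity, is $C$-Lipschitz in operator norm.
Since $|\frac1n\Tr M|\le\|M\|$ and $\|D\|\le C$, the maps $A_*$, $\lambda$, $F$
and $\Delta(\cdot,m)$ are also bounded by $C$ and $C$-Lipschitz there. In
particular, for $X$ and $B$ in this ball,
\begin{equation}\label{eq:stable}
X\text{ is $\eps$-flat}\quad\Longrightarrow\quad
B\text{ is $(\eps+C\|B-X\|)$-flat}.
\end{equation}

\subsection{Auxiliary results}

\begin{lemma}[Schur test]\label{lem:schur}
Let $M,Y,Z\in\R^{n\times n}$, with $M$ symmetric and
$|M_{ij}|\le|Y_{ij}Z_{ij}|$ for all $i,j$. Then $\|M\|\le\|Y\|\,\|Z\|$.
\end{lemma}

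\begin{proof}
Every eigenvalue of $M$ is at most $\max_i\sum_j|M_{ij}|$ in absolute value. By
Cauchy--Schwarz, the $i$-th sum is at most the product of the norms of the
$i$-th rows of $Y$ and $Z$.
\end{proof}

Let $s_*=(1-\sqrt r)/2$, and let $\cX$ be the set of $X\in\R^{n\times d}$ with
$\|X\|_F^2=n$ whose singular values all lie in $[s_*,2]$.

\begin{lemma}[The limiting flow]\label{lem:flow}
For $X=USV^\top\in\cX$, the solution $\Phi_\tau(X)$ of $\dot X=F(X)$ started at
$X$ exists for all $\tau\ge0$ and stays in $\cX$. It equals $US_\tau V^\top$,
where $S_\tau$ is diagonal and determined by $S$ and $\tau$, and
\[
\|S_\tau S_\tau^\top-I\|\le Ce^{-c\tau}
\]
with $C,c$ depending only on $r$.
\end{lemma}

\begin{proof}
The matrix $US_\tau V^\top$ solves the equation if the diagonal entries of
$S_\tau$ satisfy
\begin{equation}\label{eq:ode}
\dot s_i=s_i\big(\phi(s_i^2)-\lambda\big),\qquad
\lambda=\frac1n\sum_j s_j^2\,\phi(s_j^2).
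\end{equation}
The mean $q=\frac1n\sum_is_i^2$ obeys $\dot q=2\lambda(1-q)$. So $q\equiv1$, and
the solution is global. The functions $s_i$ and the zero function solve the same
scalar equation $\dot y=y(\phi(y^2)-\lambda(\tau))$, so they never cross. We may
thus assume $s_1\ge\dots\ge s_n>0$ at all times, and $q=1$ gives
$s_1\ge1\ge s_n$.

As $q=1$, the number $\lambda$ is a weighted average of the $\phi(s_j^2)$. Since
$\phi$ is decreasing, $\dot s_1\le0\le\dot s_n$, and the solution stays in
$\cX$. Finally, let $h=\log(s_1/s_n)$. Then $2s_*^2h\le s_1^2-s_n^2\le8h$, and
$\phi'\le-c$ on $[0,4]$, so
\[
\dot h=\phi(s_1^2)-\phi(s_n^2)\le-ch .
\]
Therefore $|s_i^2-1|\le s_1^2-s_n^2\le8\log(2/s_*)\,e^{-c\tau}$.
\end{proof}

Since $F$ is bounded and Lipschitz on a ball containing $\cX$, integrating the
equation and applying Gr\"onwall's inequality give, for $X,Y\in\cX$,
\begin{equation}\label{eq:flow}
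\Phi_\eta(X)=X+\eta F(X)+O(\eta^2),\qquad
\|\Phi_\tau(X)-\Phi_\tau(Y)\|\le e^{C\tau}\|X-Y\| .
\end{equation}
Also, $F(QX)=QF(X)$ for every orthogonal $Q\in\R^{n\times n}$, and hence
$\Phi_\tau(QX)=Q\Phi_\tau(X)$.

\subsection{Concentration over the mask}

\begin{lemma}[Rotation invariant matrices are flat]\label{lem:flat}
Let $X$ be a random element of $\cX$ such that $QX$ has the law of $X$ for every
orthogonal $Q$. Then $X$ is $C\eps_d$-flat with probability at least $1-d^{-3}$.
\end{lemma}

\begin{proof}
Take $m$ independent of $X$, and consider
\[
M_1=XD^2X^\top-I,\qquad M_2=F(X)D^2X^\top .
\]
Let $(M,Y)$ stand for either $(M_1,X)$ or $(M_2,F(X))$. In both cases
$\|M\|,\|Y\|\le C$. Since $\Tr[XX^\top]=n$ and $\Tr[F(X)X^\top]=0$,
\[
\frac1n\Tr M=\frac1n\sum_{k=1}^d\Big(\frac{m_k}p-1\Big)(X^\top Y)_{kk}.
\]
Given $X$, this is a sum of $d$ independent centered terms of size $O(1/d)$.

Replacing $X$ by $QX$ turns $M$ into $QMQ^\top$. So, for any unit vector $v$,
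the variable $v^\top Mv$ has the law of $u^\top Mu$, where $u$ is an independent
uniform unit vector. As a function of $u$, the latter is $C$-Lipschitz with mean
$\frac1n\Tr M$. The two inequalities in (F3) now give
\[
\Prob\big(|v^\top Mv|>\xi\big)\le4e^{-cd\xi^2}.
\]
The basis vectors $v=e_i$ control the diagonals of $M_1$ and $M_2$. The vectors
$v_\pm=(e_i\pm e_j)/\sqrt2$ control the other entries of the symmetric matrix
$M_1$, because $2(M_1)_{ij}=v_+^\top M_1v_+-v_-^\top M_1v_-$. By a union bound,
\[
\E_X\,\Prob_m\big(\Delta(X,m)>\xi\big)\le8d^2e^{-cd\xi^2}.
\]
For $\xi=C\eps_d$ with $C$ large, the right side is at most $\delta d^{-6}$.
Markov's inequality concludes the proof.
\end{proof}

\subsection{Approximation of the gradient}

The next lemma is deterministic in $A$ and $B$.

\begin{lemma}[Decoder, loss and gradient at a flat encoder]\label{lem:grad}
There is a constant $\eps_0>0$ with the following property. Let $B$ be generic
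and $\eps$-flat, with $1/d\le\eps\le\eps_0$, $\|B\|\le3$ and
$\min_{i,j}|B_{ij}|\ge\delta$.
\begin{enumerate}
\item[(i)] The minimizer of $\cL(\cdot,B)$ is unique and equals $A_*(B)+O(\eps)$.
\item[(ii)] If $\|A-A_*(B)\|\le\eps$, then
\[
\cL(A,B)=-\Tr[BA_*(B)]+O(d\eps),\qquad \nabla_B\cL(A,B)=-F(B)+O(\eps).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call a mask \emph{good} if $\Delta(B,m)\le\eps$. The other masks have total
probability at most $\delta d^{-3}$. They therefore contribute $O(1/d)=O(\eps)$
to the expectation of any matrix of norm $O(d^2/\delta)$.

Take $\eps_0\le1/4$. A good mask is then nonzero, and
$\|BD^2B^\top-I\|_{\max}\le\eps$ gives
\begin{equation}\label{eq:good}
N=I+O(\eps),\qquad W=BD+O(\eps),\qquad \|P\|\le C,\qquad
\|P\|_{\max}\le2\eps\le\tfrac12 .
\end{equation}

\emph{The decoder and the loss.} For a good mask,
$|\arcsin P_{ij}-P_{ij}|\le|P_{ij}|^3\le2\eps P_{ij}^2$. By
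Lemma~\ref{lem:schur}, $\arcsin(P)=P+O(\eps)$, and \eqref{eq:KJ} becomes
\[
K_m=BD^2B^\top+\alpha I+O(\eps),\qquad J_m=BD^2+O(\eps).
\]
For every mask, $K_m$ and $J_m$ have bounded entries, and so have norm $O(d)$.
Averaging with $\E_mD^2=I$ yields
\begin{equation}\label{eq:means}
\E_mK_m=BB^\top+\alpha I+O(\eps),\qquad \E_mJ_m=B+O(\eps).
\end{equation}
For small $\eps_0$ we have $\E_mK_m\succeq\frac\alpha2I$. The unique minimizer is
then $(\E_mJ_m)^\top(\E_mK_m)^{-1}=A_*(B)+O(\eps)$, which is (i). From now on,
let $A$ be as in (ii), so that $\|A\|\le C$. Substituting \eqref{eq:means} into
$\cL=\E_m\ell_m$ gives the claimed value of the loss.

\emph{The gradient for one mask.} Suppose that $m\neq0$ and $\|P\|_{\max}<1$.
This includes all good masks, and every mask that it excludes has
$\nabla_B\ell_m=0$. By \eqref{eq:KJ}, up to a term that does not depend on $B$,
\[
\ell_m=\sum_{i\ne j}\langle a_i,a_j\rangle\arcsin\langle w_i,w_j\rangle
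-2\sum_i\langle Da_i,w_i\rangle .
\]
The Jacobian of $b_i\mapsto w_i=Db_i/\|Db_i\|$ is $N_{ii}(I-w_iw_i^\top)D$. Hence
\begin{equation}\label{eq:row}
\nabla_{b_i}\ell_m=N_{ii}\,D\,(I-w_iw_i^\top)\Big(\sum_jH_{ij}w_j-2Da_i\Big),
\qquad
H_{ij}=\frac{2\langle a_i,a_j\rangle}{\sqrt{1-P_{ij}^2}}\quad(i\ne j).
\end{equation}
The diagonal of $H$ is arbitrary, because $(I-w_iw_i^\top)w_i=0$. We choose
$H_{ii}=2\|a_i\|^2+\lambda(B)$. In matrix form, \eqref{eq:row} reads
\begin{equation}\label{eq:matrix}
\nabla_B\ell_m=N\big(Z-\Diag(ZW^\top)\,W\big)D,\qquad Z=HW-2A^\top D .
\end{equation}

In \eqref{eq:row}, the norm $\|(I-w_iw_i^\top)w_j\|=(1-P_{ij}^2)^{1/2}$ cancels
the denominator of $H_{ij}$ for $j\ne i$. Also $N_{ii}\|D\|\le1/\delta$, since
$\|Db_i\|\ge\delta/\sqrt p$. So every row of the gradient has norm $O(d/\delta)$,
and
\begin{equation}\label{eq:crude}
\|\nabla_B\ell_m\|\le Cd^2/\delta\qquad\text{for every mask}.
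\end{equation}

\emph{The gradient for a good mask.} By \eqref{eq:good},
$|(1-P_{ij}^2)^{-1/2}-1|\le P_{ij}^2\le2\eps|P_{ij}|$. The entries of the
symmetric matrix $H-2A^\top A-\lambda(B)I$ are thus bounded by
$4\eps|P_{ij}(A^\top A)_{ij}|$, and Lemma~\ref{lem:schur} gives
\[
H=2A^\top A+\lambda(B)I+O(\eps).
\]
The matrix $A_*=A_*(B)$ satisfies
\[
2A_*^\top A_*B-2A_*^\top=-2\alpha(BB^\top+\alpha I)^{-2}B=-\phi(BB^\top)B .
\]
Together with $W=BD+O(\eps)$ and $A=A_*+O(\eps)$, this shows that
\[
Z=-F(B)D+O(\eps).
\]
It follows that $\Diag(ZW^\top)=-\Diag(F(B)D^2B^\top)+O(\eps)$, which is
$O(\eps)$ because the mask is good. So \eqref{eq:matrix} reduces to
\[
\nabla_B\ell_m=-F(B)D^2+O(\eps).
\]
We average over $m$, using \eqref{eq:crude} for the masks that are not good, and
obtain $\nabla_B\cL=-F(B)+O(\eps)$.
\end{proof}

\subsection{Analysis of gradient descent}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
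Normalizing the rows destroys the invariance of $B'(0)$ under left rotations. We
therefore normalize it globally, and compare $B(t)$ with
\[
X_t=\Phi_{\eta t}(X_0),\qquad X_0=\sqrt n\,B'(0)/\|B'(0)\|_F .
\]

\emph{Step 1: the good event.} With probability at least $1-Cd^{-2}$, the
following hold for all integers $0\le t\le d$.
\begin{enumerate}
\item[(a)] The rows of $B'(0)$ have norm $1+O(\eps_d)$, the matrices $X_0$ and
$B(0)$ lie in $\cX$, and $\|B(0)-X_0\|\le C\eps_d$.
\item[(b)] $X_t$ is $C\eps_d$-flat.
\item[(c)] $\|G(t)\|\le3\sigma\sqrt d\le C/\sqrt d$.
\item[(d)] $\min_{i,j}|B'_{ij}(t)|\ge2\delta$.
\end{enumerate}
For (a), apply (F2) to each row, with $k=1$ and $\xi=3\eps_d$, and to the whole
matrix, with $\xi=s_*/2$. The singular values of $B'(0)$ then lie in
$[\frac32s_*,2-\frac32s_*]$, and both $X_0$ and $B(0)$ equal $B'(0)+O(\eps_d)$.
For (b), condition on the rotation invariant event $\{X_0\in\cX\}$. Since
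$\Phi_\tau$ commutes with left rotations, Lemma~\ref{lem:flat} applies to each
$X_t$. Item (c) is (F2) with $\xi=1$. For (d), each entry of $B'(t)$ is Gaussian
given the past, with standard deviation at least $cd^{-\gamma-1/2}$. It falls in
$(-2\delta,2\delta)$ with probability at most $Cd^{-11/2}$, and there are
$O(d^3)$ such entries. Steps 2 and 3 take place on this event.

\emph{Step 2: the induction.} Let
\[
\theta_t=\eps_d+\max_{k\le t}\|B(k)-X_k\|,
\]
and note that $\eta$ and $\|G(t)\|$ are $O(\theta_t)$. Suppose that $t<d$, that
$\theta_t$ is below a sufficiently small constant, and that all entries of
$B(0),\dots,B(t)$ are at least $\delta$ in absolute value. By (a) and (d), this
is true for $t=0$.

For $k\le t$ we have $\|B(k)\|\le3$, and $B(k)$ is $C\theta_t$-flat by (b) and
\eqref{eq:stable}. Lemma~\ref{lem:grad}(i) gives
\[
\sqrt{2/\pi}\,A(t)=A_*(B(t))+O(\theta_t).
\]
This also holds when $A(t)$ is fitted to $B(t-1)$, because $A_*$ is Lipschitz
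and $\|B(t)-B(t-1)\|\le2\theta_t+C\eta$. Now apply Lemma~\ref{lem:grad}(ii) with
$\eps$ a large constant multiple of $\theta_t$, and use that $F$ and $A_*$ are
Lipschitz. We get
\begin{align}
\nabla(t)&=-F(X_t)+O(\theta_t),\label{eq:gradt}\\
\cR(A(t),B(t))&=1-d^{-1}\Tr[X_tA_*(X_t)]+O(\theta_t).\label{eq:riskt}
\end{align}

The loss is unchanged when a row of $B$ is multiplied by a positive number, so
each row of $\nabla(t)$ is orthogonal to the corresponding unit row of $B(t)$.
The rows of $B'(t+1)$ therefore have squared norm
$1+O(\eta\|G(t)\|+\eta^2)=1+O(\eta\theta_t)$. By (d), the entries of $B(t+1)$ are
again at least $\delta$ in absolute value. Moreover, the projection changes
$B'(t+1)$ by $O(\eta\theta_t)$. Thus \eqref{eq:gradt} and \eqref{eq:flow} give
\[
B(t+1)=B(t)+\eta F(X_t)+O(\eta\theta_t),\qquad
X_{t+1}=X_t+\eta F(X_t)+O(\eta\theta_t).
\]
Subtracting, we find a constant $\kappa$ such that
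\[
\theta_{t+1}\le(1+\kappa\eta)\,\theta_t .
\]
We take $\kappa$ at least as large as the constant in the exponent of
\eqref{eq:flow}. As long as the induction runs, we have
\begin{equation}\label{eq:theta}
\theta_t\le Ce^{\kappa\eta t}\eps_d .
\end{equation}
If $\eta t\le(\log d)/(4\kappa)$, then $t<d$ and the right side is at most
$Cd^{1/4}\eps_d=o(1)$. So the induction covers this whole range of $t$.

\emph{Step 3: the trajectory.} Define $S(t)$ by
$US(t)V^\top=\Phi_{\eta t}(B(0))$. Lemma~\ref{lem:flow} shows that $S(t)$ is
diagonal and gives the second line of \eqref{eq:traj}. By (a), \eqref{eq:flow}
and \eqref{eq:theta},
\[
\|R(t)\|\le\theta_t+\|\Phi_{\eta t}(X_0)-\Phi_{\eta t}(B(0))\|
\le Ce^{\kappa\eta t}\eps_d ,
\]
which is the third line.

\emph{Step 4: the limits.} By the Borel--Cantelli lemma, almost surely the good
event holds for all large $d$, both for the given $p$ and for $p=1$. The matrix
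$US(t)V^\top$ does not depend on $p$ or on the noise, so \eqref{eq:traj} implies
\eqref{eq:gauss}.

It remains to prove \eqref{eq:risk}. Let $f_{d,\tau}:(0,1]\to[0,2]$ take the
value of the $i$-th largest singular value of $\Phi_\tau(X_0)$ on
$(\frac{i-1}n,\frac in]$. For fixed $\tau$ and $t=\lfloor\tau/\eta\rfloor$ we have
$X_t=\Phi_\tau(X_0)+O(\eta)$, so \eqref{eq:riskt} and \eqref{eq:theta} give
\begin{equation}\label{eq:integral}
\cR(A(t),B(t))=1-r\int_0^1\frac{f_{d,\tau}^2}{f_{d,\tau}^2+\alpha}+o(1).
\end{equation}
By \eqref{eq:ode}, these functions solve
$\partial_\tau f=f\,\big(\phi(f^2)-\int_0^1f^2\phi(f^2)\big)$. This equation does
not involve $d$, and its right side is Lipschitz in $L^1$ on functions with
values in $[0,2]$. Hence
\[
\|f_{d,\tau}-f_{d',\tau}\|_{L^1}\le e^{C\tau}\|f_{d,0}-f_{d',0}\|_{L^1}.
\]
By (F4) and (a), the bounded quantile functions $f_{d,0}$ almost surely converge
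in $L^1$. So $f_{d,\tau}$ converges for every $\tau$, and \eqref{eq:integral} has
a limit as $d\to\infty$. By Lemma~\ref{lem:flow}, this limit is within
$Ce^{-c\tau}$ of
\[
1-\frac r{1+\alpha}=1-\frac2\pi\,r=\cR_{\rm Gauss}.
\]
Letting $\tau\to\infty$ proves \eqref{eq:risk}.
\end{proof}

\end{document}
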